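# When can block maxima be treated as independent? Sharp thresholds in total variation for Gaussian time series

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical procedures for seasonal or annual maxima usually treat them as independent. We determine how many maxima, taken over consecutive blocks of size $b$, can be so treated by all procedures at once, when the data are an increasing transform of a stationary Gaussian sequence with a positive, lower semicontinuous spectral density. Two classes are covered. The first has regularly varying autocorrelations of index $-\alpha$, $0\le\alpha<1$, satisfying Berman's condition. The second has exponentially decaying autocorrelations whose maximum $\rho$ over positive lags is positive. In both, the maxima are asymptotically independent in total variation if and only if the sum of the squared covariances between the exceedance counts of distinct blocks tends to zero. For power-law decay, the critical number of blocks is $b^{\min\{\alpha/(1-\alpha),\,2\alpha\}}$, and for exponential decay it is $b^{4/(1+\rho)}$, up to explicit logarithmic factors. We also compute the limiting distance to independence throughout the transition. The long-memory results rest on a finite-sample normal comparison inequality in total variation.

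## 1 Introduction

In the block maxima method of Gumbel (1958), a series of high frequency observations is cut into $n$ blocks of size $b$, and only the maxima $X_1,\dots,X_n$ of the blocks are kept. Most analyses then model these as an independent sample from a generalized extreme value (GEV) distribution.

The GEV approximation can be poor for realistic block sizes (see, e.g., Belzile and Davison, 2026, on the choice of $b$). For this reason, Kojadinovic and Naveau (2017) based their change-point tests on the wider null model

$$X_1,\dots,X_n\ \text{ are independent with a common, unspecified distribution.}\tag{1.1}$$

They retained independence as one of the safest assumptions available for long blocks. The underlying series is serially dependent, however, and in hydrology or climatology it may have long memory. Small dependencies between maxima can also accumulate as $n$ grows. This leads to two questions: (i) How large can $n$ be before any procedure can tell the maxima from a sample satisfying (1.1)? (ii) Beyond that point, by how much can the level of a test calibrated under (1.1) be exceeded?

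Classical theory deals with fixed $n$. For a Gaussian sequence with autocorrelations $r$, the condition $r(h)\log h\to0$ of Berman (1964) makes finitely many block maxima asymptotically independent (see Leadbetter et al., 1983; see also Holst and Janson, 1990, for Poisson approximation, and Bai and Duker, 2025, for subordinated sequences). For growing $n$, particular estimators have been studied under mixing conditions (e.g., Bücher and Segers, 2018; Bücher and Zanger, 2023; Carl et al., 2025). The standard way to treat all procedures at once is to trim the ends of the blocks and apply the coupling of Berbee (1979). It requires absolute regularity, and it requires $n=o(b)$ so that no maximum is trimmed. Under long memory, limit theorems are available for threshold exceedances (Kulik and Soulier, 2011; Scheffel et al., 2025). We are not aware of a necessary and sufficient condition answering (i).

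We answer both questions for two classes of transformed Gaussian sequences, one with long and one with short memory (Conditions 3.3 and 3.5). Let $K_j$ be the number of observations in block $j$ that exceed the marginal quantile of order $1-1/b$. In both classes, (1.1) is asymptotically exact in total variation if and only if

$$\sum_{1\le j<k\le n}\operatorname{Cov}(K_j,K_k)^2\longrightarrow0 .\tag{1.2}$$

For a Gaussian autoregression of order one with coefficient $\rho>0$, this allows about $b^{4/(1+\rho)}$ blocks, which is always more than $b^2$.

The main tool is Gaussian interpolation, as in the normal comparison lemma (Leadbetter et al., 1983; Piterbarg, 1996; Chernozhukov et al., 2015). Like Fang and Koike (2021), we exploit a lower bound on the smallest eigenvalue. Muirhead (2023) used interpolation to decouple two increasing events in terms of their largest cross-covariance. The step that appears to be new is to condition on the positions of the maxima. The derivative along the interpolation then becomes a sum of orthogonal terms, so that covariances add in squares and arbitrary events can be treated. We also use finite-range decompositions (see Muirhead, 2023, Section 1.2.2), Hoeffding's decomposition, and the argument behind the local lemma of Erdős and Lovász (1975); see Isaev et al. (2021) for related work on extremal independence.

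Section 2 introduces the distance to independence and gives a finite-sample bound. Section 3 contains the limit theorems, and Section 4 applies them to common models. The proofs occupy Appendices A–G.

## 2 The distance to independence and a related inequality

### 2.1 Setting

Let $(Z_s)$ be a stationary standard Gaussian sequence with autocorrelation function $r$. The observations are $H(Z_s)$, with $H$ strictly increasing, so that every continuous marginal distribution is allowed. Put

$$B_j=\{(j-1)b+1,\dots,jb\},\qquad M_j=\max_{s\in B_j}Z_s,\qquad X_j=H(M_j).$$

Let $P_{n,b}$ be the law of $(X_1,\dots,X_n)$ and let $Q_{n,b}$ be the product of its marginals. For $\tau>0$, define

$$d_\tau(P,Q)=\sup_{\mathcal S}\{P(\mathcal S)-\tau Q(\mathcal S)\},$$

the supremum being over measurable sets. Thus $d_1$ is the total variation distance. By the Neyman–Pearson lemma, the largest rejection probability under $P$ of a test of level $a\in(0,1)$ under $Q$ is $\inf_\tau\{\tau a+d_\tau(P,Q)\}$.

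The quantities $d_\tau(P_{n,b},Q_{n,b})$ are nondecreasing in $n$. They do not depend on $H$, which we take to be the identity in the proofs. We write $\varphi$ and $\Phi$ for the standard normal density and c.d.f., $\bar\Phi=1-\Phi$, and

$$u=\Phi^{-1}(1-1/b)\sim\sqrt{2\log b}.$$

### 2.2 A finite-sample bound

The following inequality does not require stationarity. It is proved in Appendix A.

**Proposition 2.1 (Normal comparison in total variation).** *Let $B_1,\dots,B_n$ be disjoint nonempty sets of size at most $b$, where $b\ge2$. Let $Z$ be a Gaussian vector indexed by their union, whose covariance matrix has all eigenvalues at least $\lambda>0$. Let $\zeta$ be any random vector, independent of $Z$, whose restrictions to $B_1,\dots,B_n$ are independent. Then the joint law $P$ of the variables $\max_{s\in B_j}(Z_s+\zeta_s)$ and the product $Q$ of its marginals satisfy*

$$d_1(P,Q)\le\frac{10\log b}{\lambda}\Big\{\sum_{j<k}\ \max_{s\in B_j,\,s'\in B_k}\operatorname{Cov}(Z_s,Z_{s'})^2\Big\}^{1/2}.$$

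The vector $\zeta$ may carry a seasonal cycle, heavy tails or clusters of extremes within blocks.

## 3 Limiting distances to independence

Limits are taken as $b\to\infty$, and $n\ge2$ may depend on $b$ in any way.

### 3.1 Long memory

**Condition 3.1.** *The sequence $(Z_s)$ has a lower semicontinuous spectral density with values in $(0,\infty]$. Moreover, $r(h)=O\{\bar r(h)\}$, where $\bar r$ is positive and continuous on $[1,\infty)$, is regularly varying with index $-\alpha$ for some $\alpha\in[0,1)$, and satisfies $\bar r(h)\log h\to0$.*

Set

$$D_{n,b}=(\log b)\Big\{n\sum_{k=1}^{n-1}\bar r(kb)^2\Big\}^{1/2}.$$

**Proposition 3.2 (A sufficient condition).** *Under Condition 3.1, there is a constant $C$ such that $d_1(P_{n,b},Q_{n,b})\le CD_{n,b}+o(1)$, uniformly in $n$.*

The proof is in Appendix D. For fixed $n$, the requirement $D_{n,b}\to0$ is Berman's condition for $\bar r$. To obtain the exact distance, we assume that the envelope $\bar r$ is attained.

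**Condition 3.3.** *Condition 3.1 holds and $r(h)/\bar r(h)\to1$.*

Let $R_k$ be the covariance between the averages of $Z$ over $B_1$ and $B_{1+k}$. Let $A$ be the $n\times n$ matrix with zero diagonal and entries $A_{jk}=u^2R_{|j-k|}$ for $j\ne k$. We write $\|A\|$ for its Frobenius norm and $\mathbf I$ for the identity matrix. The next result is proved in Appendix E.

**Proposition 3.4 (Distance to independence under long memory).** *Under Condition 3.3, $\mathbf I+A$ is positive definite for all $n$ once $b$ is large, and for every $\tau>0$,*

$$\sup_{n\ge2}\big|d_\tau(P_{n,b},Q_{n,b})-d_\tau\{\mathcal N(0,\mathbf I+A),\mathcal N(0,\mathbf I)\}\big|\to0 .$$

*If $\alpha\ge1/2$, the second term may be replaced by $d_\tau\{\mathcal N(\|A\|/\sqrt2,1),\mathcal N(0,1)\}$.*

### 3.2 Short memory

Under short memory, the dependence comes from pairs of high values on either side of a block boundary.

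**Condition 3.5.** *There is $c>0$ such that $r(h)=O\{\exp(-ch)\}$, the spectral density is strictly positive, and $\rho=\max_{h\ge1}r(h)>0$.*

Let $h_*$ be the sum of the lags $h\ge1$ at which $r(h)=\rho$, and put

$$\sigma_{n,b}=\frac{h_*}{\sqrt{1-\rho^2}}\ \Gamma\Big(\frac{1-\rho}{1+\rho}\Big)\ \frac{\sqrt n}{b^{2/(1+\rho)}\,(4\pi\log b)^{\rho/(1+\rho)}} .$$

**Proposition 3.6 (Distance to independence under short memory).** *Under Condition 3.5, for every $\tau>0$,*

$$\sup_{n\ge2}\big|d_\tau(P_{n,b},Q_{n,b})-d_\tau\{\mathcal N(\sigma_{n,b},1),\mathcal N(0,1)\}\big|\to0 .$$

*In particular, $d_1(P_{n,b},Q_{n,b})=2\Phi(\sigma_{n,b}/2)-1+o(1)$.*

The proof is in Appendix F.

### 3.3 A common criterion

The two mechanisms lead to the same criterion, as shown in Appendix G.

**Proposition 3.7.** *Under Condition 3.3 or Condition 3.5, $d_1(P_{n,b},Q_{n,b})$ tends to $0$ if and only if (1.2) holds. It tends to $1$ if the sum in (1.2) tends to infinity.*

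When (1.2) holds, every test has the same rejection probability, up to $o(1)$, as for independent maxima with the same marginal law. This covers the tests of Kojadinovic and Naveau (2017), likelihood ratio tests and bootstrap tests. In particular, rank and permutation tests of (1.1) keep their level asymptotically. No moment or domain of attraction condition on the observations is needed.

## 4 Illustrations

Condition 3.3 holds for fractional Gaussian noise with Hurst index $1-\alpha/2$, $0<\alpha<1$. It also holds for Gaussian fractional ARIMA sequences with differencing order $(1-\alpha)/2$ whose polynomials have no unit roots. Condition 3.5 holds for Gaussian ARMA sequences without unit roots that have a positive autocorrelation at some positive lag. In these models, the maxima are asymptotically independent in total variation exactly when $n=o(n_b)$, with $n_b$ as follows.

| Autocorrelations | Critical number of blocks $n_b$ |
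|---|---|
| $r(h)\sim ch^{-\alpha}$, $0<\alpha<1/2$ | $(b^\alpha/\log b)^{1/(1-\alpha)}$ |
| $r(h)\sim ch^{-1/2}$ | $b/(\log b)^3$ |
| $r(h)\sim ch^{-\alpha}$, $1/2<\alpha<1$ | $b^{2\alpha}/(\log b)^2$ |
| Exponential decay, maximum $\rho>0$ | $b^{4/(1+\rho)}(\log b)^{2\rho/(1+\rho)}$ |

The change of regime at Hurst index $3/4$ parallels the one found by Cheridito (2001) for mixed fractional Brownian motion. In the last three rows, the worst rejection probability of a test of nominal level $a$ is $\Phi\{\Phi^{-1}(a)+\sigma\}+o(1)$, where $\sigma$ is $\|A\|/\sqrt2$ or $\sigma_{n,b}$.

Proposition 2.1 applies directly to maxima over one season of $b$ days per year, when successive seasons are at least $b$ days apart. Suppose that the spectral density is bounded away from zero and that $r(h)=O(h^{-\alpha})$ with $0<\alpha<1$. The first three rows then give sufficient conditions for all series $H(Z_s+\zeta_s)$, with $\zeta$ independent of $Z$ and independent between seasons. This includes long-memory stochastic volatility models with positive innovations.

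Our necessary conditions concern only the two Gaussian classes above. For polynomial decay of order $1/h$ or faster, Proposition 3.2 shows that $n\le b^{2-\epsilon}$ suffices, but we do not identify the threshold. Finally, the thresholds refer to the worst procedure, and a particular test may remain valid beyond them.

## Appendix A. Proof of Proposition 2.1

Consider first one block, a fixed vector $y$ and independent standard normal variables $\varepsilon_s$. Let $M$ and $I$ be the value and the position of the maximum of $y_s+\sqrt\lambda\,\varepsilon_s$. Put

$$L=-\log\Phi,\qquad z_s=(M-y_s)/\sqrt\lambda,\qquad \mathcal E=\sum_sL(z_s).$$

Since $\exp(-\mathcal E)$ is the c.d.f. of $M$ evaluated at $M$, the variable $\mathcal E$ is standard exponential for every $y$. The joint density of $(M,I)$ at $(m,s)$ is

$$q_s(m)=\frac1{\sqrt\lambda}\,\varphi\Big(\frac{m-y_s}{\sqrt\lambda}\Big)\prod_{s'\ne s}\Phi\Big(\frac{m-y_{s'}}{\sqrt\lambda}\Big).$$

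Define the scores

$$\psi=-\frac{q_I'(M)}{q_I(M)}=\frac{\varepsilon_I+\sum_{s\ne I}L'(z_s)}{\sqrt\lambda},\qquad \chi=\frac{q_I''(M)}{q_I(M)}=\psi^2-\frac{1+\sum_{s\ne I}L''(z_s)}{\lambda}.\tag{A.1}$$

**Lemma A.1.** *For every $y$, we have $\mathrm E(\psi\mid I)=\mathrm E(\chi\mid I)=0$ and $\mathrm E\psi^2\le19\lambda^{-1}\log b$. Moreover, $\|\psi\|_q^2+\|\chi\|_q\le C_q\lambda^{-1}\log b$ for every $q<\infty$.*

*Proof.* The first claim holds because $\int q_s'=\int q_s''=0$. For $x\ge0$, we have $\varphi(x)\le(1+x)\bar\Phi(x)$ and $\bar\Phi(x)\le\exp(-x^2/2)/2$. These give, for all real $z$,

$$|L'(z)|\le2(1+z_+)L(z),\qquad 0<L''(z)=|L'(z)|\{z+|L'(z)|\}\le(1+z_+)|L'(z)| .$$

Let $w=\sqrt{2\log b}$. For $z>w$, we have $(1+z)|L'(z)|\le2(1+w)\varphi(w)\le(1+w)/b$. Splitting the sums at $w$ yields

$$\sum_s|L'(z_s)|\le2(1+w)\mathcal E+1,\qquad \sum_sL''(z_s)\le(1+w)\{2(1+w)\mathcal E+1\}.$$

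The $L^q$ bounds follow, since $|\varepsilon_I|\le\max_s|\varepsilon_s|$. Finally, $\mathrm E\chi=0$ gives $\lambda\mathrm E\psi^2\le4+5w+2w^2\le19\log b$. ∎

Now let $\Sigma_0,\Sigma_1\ge\lambda\mathbf I$ be covariance matrices such that $\Delta=\Sigma_1-\Sigma_0$ equals a constant $\delta_j$ on each $B_j\times B_j$. Under $\mathrm P_t$, $0\le t\le1$, let $Y$ be Gaussian with a fixed mean and covariance $\Sigma_0+t\Delta-\lambda\mathbf I$, independent of $\varepsilon$. Define $M_j,I_j,\mathcal E_j,\psi_j,\chi_j$ from block $j$ of $Y+\sqrt\lambda\,\varepsilon$, and put $\mathbf M=(M_1,\dots,M_n)$. Given $Y$, the blocks are independent.

**Lemma A.2.** *Let $S=\sum_{j<k}\Delta_{I_jI_k}\psi_j\psi_k+\frac12\sum_j\delta_j\chi_j$. For bounded measurable $f$,*

$$\frac{\mathrm d}{\mathrm dt}\mathrm E_tf(\mathbf M)=\mathrm E_t\{f(\mathbf M)S\}.\tag{A.2}$$

*The total variation distance between the laws of $\mathbf M$ at $t=0$ and $t=1$ is at most*

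$$\frac12\sup_t\Big\{\sum_{j<k}\mathrm E_t(\Delta_{I_jI_k}^2\psi_j^2\psi_k^2)+\frac14\sum_j\delta_j^2\,\mathrm E_t\chi_j^2\Big\}^{1/2}.\tag{A.3}$$

*Proof.* The function $\tilde f(y)=\mathrm E\{f(\mathbf M)\mid Y=y\}$ has bounded derivatives of all orders. By Gaussian interpolation, the left side of (A.2) equals $\frac12\sum_{s,s'}\Delta_{ss'}\mathrm E_t\,\partial_s\partial_{s'}\tilde f(Y)$.

Let $p_j=\sum_{s\in B_j}q_s$ be the conditional density of $M_j$. The derivative of the conditional c.d.f. with respect to $y_s$ is $-q_s$, so $\partial_sp_j=-q_s'$. Hence, for $s\in B_j$ and $s'\in B_k$ with $j\neq k$,

$$\partial_s\partial_{s'}\tilde f(y)=\mathrm E\{f(\mathbf M)\mathbf 1(I_j=s,I_k=s')\psi_j\psi_k\mid Y=y\}.$$

By translation equivariance, $\sum_{s,s'\in B_j}\partial_s\partial_{s'}p_j=p_j''$, which produces the term $\chi_j$. This proves (A.2).

Given $(Y,I_1,\dots,I_n)$, the pairs $(\psi_j,\chi_j)$ are independent and centered. The terms of $S$ are therefore orthogonal. Applying (A.2) to $f=\mathbf 1_{\mathcal S}-1/2$ gives (A.3). ∎

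*Proof of Proposition 2.1.* Condition on $\zeta$ and absorb it into the mean. Let $\Sigma_1$ be the covariance matrix of $Z$ and $\Sigma_0$ its block diagonal part. By conditional independence, $\mathrm E_t(\psi_j^2\psi_k^2)\le(19\lambda^{-1}\log b)^2$, so (A.3) gives the stated bound for the conditional laws. Averaging these two laws over $\zeta$ gives $P$ and $Q$. ∎

## Appendix B. Estimates for a single block

From now on, $c$ and $C$ denote positive constants that do not depend on $n$ or $b$, and $b$ is large. We assume Condition 3.1, which is implied by Condition 3.5. Normalize the spectral density to have average one, and fix $\lambda>0$ such that it is at least $4\lambda$. Then $|r(h)|\le1-\lambda$ for $h\ge1$. Let $F$ and $p$ be the c.d.f. and density of $M=M_1$, let $I=I_1$, and put $\nu(v)=b\bar\Phi(v)$.

We use the following form of the normal comparison lemma (Leadbetter et al., 1983, Theorem 4.2.1). If two standard Gaussian vectors $Z,Z'$ have off-diagonal correlations $c_{ss'},c'_{ss'}$ of modulus at most $1-\lambda$, then

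$$\mathrm P(\max Z_s\le v)-\mathrm P(\max Z'_s\le v)\le C\sum_{s<s'}(c_{ss'}-c'_{ss'})_+\exp\Big(-\frac{v^2}{1+|c_{ss'}|\vee|c'_{ss'}|}\Big).\tag{B.1}$$

For one pair with correlation $\kappa$, and for $0\le v\le2u$, this gives

$$\mathrm P(Z_s>v,Z_{s'}>v)\le\bar\Phi(v)^2\{1+C|\kappa|u^2\exp(|\kappa|v^2)\}.\tag{B.2}$$

**Lemma B.1.** *For every $K>0$ and all $v$, $F(v)\le C_K\nu(v)^{-K}$. Consequently, $\mathrm P(I\in J)\le C_\gamma(|J|/b)^\gamma$ for all $J\subset B_1$ and $\gamma\in(0,1)$.*

*Proof.* It suffices to treat $0\le v\le u$. Write $\nu=\nu(v)$ and $x=(\log\nu)/16$. Consider at least $b\nu^{-1/2}$ variables $Z_s'=(1-u^{-2})^{1/2}\varepsilon_s+\varepsilon_0/u$. If $\varepsilon_0\ge-x$ and $\max Z_s'\le v$, then all the $\varepsilon_s$, $s\geq 1$, are at most $v+(x+2)/u$. The normal hazard rate is at most $4u$ up to that level. Therefore

$$\mathrm P(\max Z_s'\le v)\le\bar\Phi(x)+\exp(-c\nu^{1/4})\le C_K\nu^{-K}.$$

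Fix a small $\theta>0$. For $h\ge b^\theta$, we have $|r(h)|\le u^{-2}$. If $\nu\ge b^{4\theta}$, keep every $\lceil b^\theta\rceil$-th coordinate of the block and apply (B.1), whose right side then vanishes. If $\nu<b^{4\theta}$, keep all coordinates. The right side of (B.1) is then at most $b^{1+\theta-2(1-4\theta)/(2-\lambda)+o(1)}$, which is below $b^{-4\theta K}\le\nu^{-K}$ when $\theta$ is small enough.

For the second claim, use $\mathrm P(I\in J)\le F(v)+|J|\bar\Phi(v)$ with $\nu(v)=(b/|J|)^{1-\gamma}$. ∎

Write $Z=Y+\sqrt\lambda\,\varepsilon$ on $B_1$, as in Appendix A. Let $N=-\log F(M)$, a standard exponential variable.

**Lemma B.2.** *The variables $\psi/u-(1-\mathcal E)$ and $N-\mathcal E$ tend to zero in $L^q$ for every $q<\infty$. For every interval $J\subset[0,1]$, $\mathrm P(I/b\in J\mid Y,M)\to|J|$ in probability.*

*Proof.* Let

$$\Xi_J(x)=\sum_{s/b\in J}L\Big(\frac{u+x/u-Y_s}{\sqrt\lambda}\Big)=-\log\mathrm P\Big(\max_{s/b\in J}Z_s\le u+x/u\ \Big|\ Y\Big).$$

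Take a replica $Y+\sqrt\lambda\,\varepsilon'$ with independent noise. Its cross-correlations with $Z$ are $r(h)$ at lag $h\ne0$ and $1-\lambda$ at lag zero. At $v=u+x/u$, Berman's condition implies

$$b\sum_{h=1}^b|r(h)|\exp\Big(-\frac{v^2}{1+|r(h)|}\Big)\to0$$

(Leadbetter et al., 1983, Lemma 4.3.2), and clearly $b\exp\{-v^2/(2-\lambda)\}\to0$. By (B.1), applied in both directions, the first two moments of $\exp\{-\Xi_J(x)\}$ converge to $\exp\{-|J|\exp(-x)\}$ and its square. Thus $\Xi_J(x)\to|J|\exp(-x)$ in probability.

The function $\Xi_J$ is convex. Passing to almost surely convergent subsequences shows that both $\Xi_J$ and $\Xi_J'$ converge locally uniformly in probability. Since $G=u(M-u)$ is tight, each of $\mathcal E=\Xi_{[0,1]}(G)$, $-\Xi_{[0,1]}'(G)$ and $N$ equals $\exp(-G)+o_{\mathrm P}(1)$. Also,

$$\mathrm P(I/b\in J\mid Y,M)=\Xi_J'(G)/\Xi_{[0,1]}'(G)\to|J| .$$

Next, $\varepsilon_s-\sqrt\lambda Z_s$ is independent of $Z_s$. For fixed $K$, the expected number of indices with $Z_s>u-K/u$ and $|\varepsilon_s-\sqrt\lambda Z_s|>\sqrt u$ therefore tends to zero. Hence $\varepsilon_I/(\sqrt\lambda\,u)\to1$ in probability, and (A.1) gives $\psi/u=1-\exp(-G)+o_{\mathrm P}(1)$. All moments are bounded by Lemma A.1, so the convergence holds in $L^q$. ∎

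## Appendix C. The likelihood ratio when blocks interact through their edges

Consider a centered Gaussian vector whose covariance matrix is the sum of a positive semidefinite block diagonal matrix and a matrix $\Sigma^*\ge2\lambda\mathbf I$. Assume that $\Sigma^*$ vanishes at lags greater than $\ell$, where $b>2\ell$, and that all blocks have the same law. The *edges* $\partial$ of a block are its first $\ell$ and last $\ell$ indices. Suppose that, for an interval $\mathcal G\subset[0,3u]$ and some $\pi_b\le1/2$,

$$\mathrm P(I\in\partial\mid M=m)\le\pi_b\quad(m\in\mathcal G),\qquad \mathrm P(M\notin\mathcal G)\le\pi_b .\tag{C.1}$$

Let $\tilde p$ be the density $p$ conditioned on $\mathcal G$. Replace each $M_j\notin\mathcal G$ by an independent draw from $\tilde p$. This changes both the joint law and the product law by at most $n\mathrm P(M\notin\mathcal G)$ in total variation. Let $\Lambda$ be the density of the modified vector with respect to $\tilde p^{\otimes n}$. Norms of functions of the maxima are taken in $L^2(\tilde p^{\otimes n})$.

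**Lemma C.1.** *There is an orthogonal decomposition $\Lambda=\sum_{T\subset\{1,\dots,n\}}k_T$ with $k_\emptyset=1$. The function $k_T$ is the product of the corresponding functions for the maximal runs of consecutive integers in $T$. Moreover, $k_{\{j\}}=0$ and $\|k_T\|_2^2\le\omega^{|T|}$, where $\omega=C\ell u\pi_b$.*

*Proof.* The Cholesky factor $\mathbf L$ of $\Sigma^*-\lambda\mathbf I$ is lower triangular with bandwidth $\ell$. Represent the vector as $U^\circ+\mathbf L\zeta+\sqrt\lambda\,\varepsilon$, where the three terms are independent, $U^\circ$ has independent blocks, and $\zeta,\varepsilon$ are standard normal vectors. Let $W_j$ consist of the last $\ell$ coordinates of $\zeta$ in $B_j$, and let $W_0$ be constant. Given $W=(W_j)$, the blocks are independent, and the law of block $j$ depends only on $(W_{j-1},W_j)$. The coordinates outside the edges are independent of $W$.

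Split the conditional density of $M_j$ as $p_j(m\mid W)=p^{\rm in}+p^\partial$, according to the position of the maximum. If $p^\circ$ is the density of the maximum outside the edges, then $0\le p^{\rm in}\le p^\circ$. Hence $\operatorname{Var}p^{\rm in}\le p\,(p^\circ-\mathrm Ep^{\rm in})$, and

$$\int(p^\circ-\mathrm Ep^{\rm in})=\mathrm P(I\in\partial)\le2\pi_b .$$

Also $p^\partial\le2\ell/\sqrt{2\pi\lambda}$, so $\operatorname{Var}p^\partial\le C\ell\,\mathrm Ep^\partial\le C\ell\pi_bp$ on $\mathcal G$. It follows that $\int_{\mathcal G}\operatorname{Var}p_j(m\mid W)/p(m)\,\mathrm dm\le C\ell u\pi_b$.

The modified maximum has conditional density $\tilde p(1+D_j)$, where

$$D_j(m)=\mathrm P(M\in\mathcal G)\Big\{\frac{p_j(m\mid W)}{p(m)}-1\Big\}+\mathrm P(M_j\notin\mathcal G\mid W)-\mathrm P(M\notin\mathcal G).\tag{C.2}$$

Thus $\mathrm ED_j(m)=0$, $\int D_j\tilde p=0$ and $\mathrm E\|D_j\|_2^2\le\omega$.

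Expand $\Lambda=\mathrm E\prod_j\{1+D_j(m_j)\}$, and put $k_T=\mathrm E\prod_{j\in T}D_j(m_j)$. Orthogonality follows from $\int D_j\tilde p=0$. Factorization follows from the independence of the $W_j$. Finally, $\|k_T\|_2\le\mathrm E\prod_{j\in T}\|D_j\|_2\le\omega^{|T|/2}$, by the Cauchy–Schwarz inequality applied to the products over even and odd $j$. ∎

In particular, if $\omega\le1/2$,

$$\|\Lambda-1\|_2^2\le\exp\Big(n\sum_{i\ge2}\omega^i\Big)-1\le\exp(2n\omega^2)-1 .\tag{C.3}$$

## Appendix D. Proof of Proposition 3.2

We may assume that $D_{n,b}$ is bounded, so that $n\le b^{2\alpha+o(1)}$. We use the uniform convergence theorem for regularly varying functions and Potter's bound (Bingham et al., 1987, Section 1.5): for every $\alpha'>\alpha$,

$$\bar r(x)\le C(y/x)^{\alpha'}\bar r(y),\qquad x,y\ge1,\quad x\le2y.\tag{D.1}$$

*Step 1: decomposition of the covariance.* Choose, in this order:

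- $\eta>0$ with $2\alpha<2-7\eta$;
- $h_0\geq 1$ with $|r(h)|\le\eta/2$ for $h>h_0$;
- $\delta>0$ with $5\sqrt\delta\le\eta$ and $2h_0\delta\le\lambda$.

The spectral density is an increasing limit of continuous even functions bounded below by $4\lambda$. It therefore dominates an even trigonometric polynomial that is at least $3\lambda$ and has average at least $1-\delta$. Hence $Z=U+V$ in law, with $U,V$ independent stationary Gaussian sequences, $\operatorname{Var}U_s\le\delta$, and $V$ being $\ell$-dependent for a fixed $\ell\ge h_0$.

Let $\Sigma_1$ be the covariance matrix of $(Z_1,\dots,Z_{nb})$. Put $\Delta_{ss'}=\operatorname{Cov}(U_s,U_{s'})$ if $s,s'$ lie in different blocks and $|s-s'|>h_0$, and $\Delta_{ss'}=0$ otherwise. Then $\Sigma_0=\Sigma_1-\Delta$ is the block diagonal part of $\operatorname{Cov}U$, plus $\operatorname{Cov}V$, plus a matrix of bandwidth $h_0$ and operator norm at most $2h_0\delta\le\lambda$. So $\Sigma_0$ has the form required in Appendix C. Each block keeps its original law along the interpolation from $\Sigma_0$ to $\Sigma_1$.

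*Step 2: interpolation.* We claim that, for some $q>2$ and uniformly in $t$ and $j<k$,

$$\|\Delta_{I_jI_k}\|_q\le C\bar r\{(k-j)b\}.\tag{D.2}$$

For $k-j\ge2$, the bound holds pointwise. For $k=j+1$ and $1\le h\le b$, choose $v$ with $\nu(v)=(b/h)^\eta$. If $h_0<I_k-I_j\le h$, then either one of the two maxima is at most $v$, or both members of one of at most $h^2$ pairs exceed $v$. Under $\mathrm P_t$, the correlations of these pairs have modulus at most $\eta$, and at most $u^{-2}$ at lags exceeding $b^\eta$. Lemma B.1 and (B.2) give

$$\mathrm P_t(h_0<I_k-I_j\le h)\le C\frac{h^2}{b^2}+C\Big(\frac bh\Big)^{2\eta}\frac{h^2+u^2b^{4\eta}}{b^2}\le C\Big(\frac hb\Big)^{2-7\eta}.$$

Since $|\Delta_{ss'}|\le C\bar r(|s-s'|)\mathbf 1(|s-s'|>h_0)$, (D.2) follows from (D.1) on choosing $q\alpha'<2-7\eta$.

By (A.3), Hölder's inequality and Lemma A.1, the laws of $\mathbf M$ under $\Sigma_0$ and $\Sigma_1$ differ by at most $CD_{n,b}$.

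*Step 3: the edges.* Let $\mathcal G=\{m\le2u:F(m)\ge b^{-2}\}$. Then $\mathrm P(M\notin\mathcal G)\le2b^{-2}$, and Lemma B.1 gives $\inf\mathcal G=\{1-o(1)\}u$. We verify (C.1) with $\pi_b=b^{-1+3\eta}$. Write $\bar p^\partial(m)=p(m)\mathrm P(I\in\partial\mid M=m)$.

Let $m\in[u,2u]$. Apply Bonferroni's inequality and (B.2) to every $\lceil b^\eta\rceil$-th coordinate. This gives $1-F(m)\ge cb^{1-\eta}\bar\Phi(m)$, whereas $1-F(m+u)\le b\exp(-u^2)\bar\Phi(m)$. Gaussian measures are log-concave, so $F$ is log-concave and $p/F$ is nonincreasing. Therefore

$$\frac{p(m)}{F(m)}\ge\frac{F(m+u)-F(m)}u\ge\frac{cb^{1-\eta}\bar\Phi(m)}u .\tag{D.3}$$

As $F(m)\ge c$ and $\bar p^\partial(m)\le2\ell\varphi(m)$, (C.1) holds on $[u,2u]$.

Now let $m\in\mathcal G$ with $m\le u$. By monotonicity and (D.3), $p(m)\ge cb^{-\eta}F(m)/u$. Let $F_i$ be the probability that the block, with its first and last $i\ell$ indices removed, stays below $m$. If $s$ is one of these removed indices, then $V_s$ is independent of $U$ and of the event defining $F_{i+1}$, jointly.

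The event $|U_s|>2\sqrt\delta\,u$ has probability at most $b^{-3}$. Off this event, given $U$, both the density of $Z_s$ at $m$ and the probability that $Z_s>m$ are at most $b^{-1+\eta}$. That conditional density is always bounded by one. Hence

$$\bar p^\partial(m)\le C(b^{-1+\eta}F_2+b^{-3}),\qquad F_i\le F(m)+C(b^{-1+\eta}F_{i+1}+b^{-3}),\quad i=2,3,4.$$

Since $F_5\le1$, $\eta<1/3$ and $F(m)\ge b^{-2}$, we obtain $F_2\le CF(m)$. Then $\bar p^\partial(m)\le Cb^{-1+\eta}F(m)$, which completes the verification of (C.1).

Finally, $n\omega^2\le b^{2\alpha-2+6\eta+o(1)}\to0$ and $nb^{-2}\to0$. By (C.3), the law of $\mathbf M$ under $\Sigma_0$ is within $o(1)$ of $Q_{n,b}$. Together with Step 2, this proves the proposition. ∎

## Appendix E. Proof of Proposition 3.4

### E.1 Reduction to the critical window

Regular variation gives $R_0=O\{\bar r(b)\}$ and $R_k\asymp\bar r(kb)$, uniformly in $k\ge1$. Consequently,

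$$A\ge-u^2R_0\mathbf I=-o(1)\mathbf I,\qquad\max_{j,k}|A_{jk}|\to0,\qquad\|A\|\asymp D_{n,b}.$$

It suffices to treat sequences along which $\|A\|\to d\in[0,\infty]$. We use two standard facts, which follow from the formulas for Gaussian Kullback–Leibler divergence and Hellinger affinity. Centered normal laws with covariance matrices at least $\mathbf I/2$ differ in total variation by at most a constant times the Frobenius distance between these matrices. Also, $d_\tau\{\mathcal N(0,\mathbf I+A),\mathcal N(0,\mathbf I)\}\to1$ as $\|A\|\to\infty$.

The case $d=0$ follows from Proposition 3.2. If $d=\infty$, fix $K$ and let $n'$ be the first size for which the corresponding matrix has norm at least $K$. By the Toeplitz structure, its squared norm is at most $2K^2+o(1)$. The result for finite $d$, monotonicity in $n$, and $K\to\infty$ show that both distances tend to one.

We thus assume $0<d<\infty$, which forces $n\to\infty$.

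### E.2 The case $\alpha\ge1/2$

Put $\sigma=d/\sqrt2$. Since $\int_0^1x^{-2\alpha}\mathrm dx=\infty$, we have $n\bar r(nb)^2=o\{\sum_{k<n}\bar r(kb)^2\}$. By (D.1),

$$\|A\|_{\rm op}\le Cu^2\sum_{k<n}\bar r(kb)\le Cu^2n\bar r(nb)\to0 .\tag{E.1}$$

Diagonalizing $A$ shows that the Gaussian log-likelihood ratio converges in law, under $\mathcal N(0,\mathbf I)$, to $\mathcal N(-\sigma^2/2,\sigma^2)$. It therefore remains to prove that

$$d_\tau(P_{n,b},Q_{n,b})\to\sup_x\{\Phi(x+\sigma)-\tau\Phi(x)\}.\tag{E.2}$$

We use the interpolation of Appendix D, which starts within $o(1)$ of $Q_{n,b}$ and ends at $P_{n,b}$. Let

$$e_j=1-\mathcal E_j,\qquad\tilde S=\sum_{j<k}A_{jk}e_je_k .$$

Under every $\mathrm P_t$, the $e_j$ are i.i.d., centered, of unit variance and independent of $Y$. A quadratic form with zero diagonal in such variables is asymptotically normal when $\|A\|_{\rm op}/\|A\|\to0$ (de Jong, 1987, Section 5). Hence $\tilde S\leadsto\mathcal N(0,\sigma^2)$.

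*The score.* We first show that, uniformly in $t$ and $j<k$,

$$\|\mathrm E_t(\Delta_{I_jI_k}\mid Y,\mathbf M)-R_{k-j}\|_{q'}=o[\bar r\{(k-j)b\}],\qquad2<q'<q.\tag{E.3}$$

Cut each block into $K$ nearly equal intervals. Given $(Y,\mathbf M)$, the positions $I_j$ and $I_k$ are independent. By Lemma B.2, each pair of intervals has conditional probability $K^{-2}+o_{\mathrm P}(1)$.

Fix $\theta\in(0,1)$. On a pair of intervals at distance at least $\theta b$, $\Delta$ equals $r$ and oscillates by at most $\{C_\theta/K+o(1)\}\bar r\{(k-j)b\}$. The other pairs occur only when $k=j+1$, and have total probability $O(\theta+1/K)+o(1)$. Their contributions to the two terms in (E.3) are controlled by (D.2) with Hölder's inequality, and by (D.1), respectively. Letting $b\to\infty$, then $K\to\infty$, then $\theta\to0$ proves (E.3) in $L^1$. The bound (D.2) upgrades this to $L^{q'}$.

By (E.3), (D.2) and Lemma B.2, the variable $\mathrm E_t(\Delta_{I_jI_k}\psi_j\psi_k\mid Y,\mathbf M)-A_{jk}e_je_k$ has $L^2$ norm $o(A_{jk})$, uniformly. Given $Y$, it is a function of $(M_j,M_k)$ that is centered in each argument. These variables are therefore orthogonal, and (A.2) becomes

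$$\frac{\mathrm d}{\mathrm dt}\mathrm E_tf(\mathbf M)=\mathrm E_t\{f(\mathbf M)\tilde S\}+o(1),\tag{E.4}$$

uniformly in $t$ and in $|f|\le1$.

*Upper bound.* For any sequence of Borel sets $\mathcal S_b$, put $y_b(t)=\mathrm P_t(\mathbf M\in\mathcal S_b)$. The integral of $\tilde S$ over an event of probability $y$ is at most the integral of its quantile function over $(1-y,1)$. The latter converges uniformly in $y$, because $\tilde S$ converges in law and is bounded in $L^2$. Thus

$$y_b'\le\sigma\varphi\{\Phi^{-1}(y_b)\}+o(1).$$

The functions $y_b$ are uniformly Lipschitz. Any subsequential limit $y$ satisfies $\{\Phi^{-1}(y)\}'\le\sigma$ almost everywhere on $\{0<y<1\}$. Hence $y(1)\le\Phi[\Phi^{-1}\{y(0)\}+\sigma]$, also when $y(0)\in\{0,1\}$. This gives the upper bound in (E.2).

*Lower bound.* Let $N_j=-\log F(M_j)$. For a sequence $\kappa_b\to\infty$ chosen below, put

$$f_j=\mathrm E(N\wedge\kappa_b)-N_j\wedge\kappa_b,\qquad\mu_j=\mathrm E(f_j\mid Y),\qquad\hat S=\sum_{j<k}A_{jk}f_jf_k .$$

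Since $\mathcal E_j$ is independent of $Y$, we have $\operatorname{Var}\mu_j\le\|N-\mathcal E\|_2^2$.

For $|j-k|\ge2$, blocks $j$ and $k$ are independent at $t=0$. Applying (A.2) to $f_jf_k$ gives

$$|\operatorname{Cov}_t(\mu_j,\mu_k)|=|\mathrm E_t(f_jf_k)|\le Cu^2\bar r(|j-k|b).$$

For adjacent blocks, use the Cauchy–Schwarz inequality. By (E.1), $\|\operatorname{Cov}_t\mu\|_{\rm op}\le\epsilon_b$ for a sequence $\epsilon_b\to0$ that does not depend on $t$ or $\kappa_b$. Take $\kappa_b=\epsilon_b^{-1/4}$, and write

$$\hat S=\sum_{j<k}A_{jk}(f_j-\mu_j)(f_k-\mu_k)+\sum_j(f_j-\mu_j)(A\mu)_j+\tfrac12\mu^\top A\mu .$$

By Lemma B.2, $f_j-\mu_j-e_j\to0$ in $L^4$. Conditional orthogonality then shows that the first sum is $\tilde S+o(1)$ in $L^2$. The second sum has second moment at most $\kappa_b^2\|A\|^2\epsilon_b\to0$. The last term is a function of $Y$ and is thus independent of $\tilde S$. For real $x$, it follows that

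$$\mathrm E_t\{\exp(\mathrm ix\hat S)\tilde S\}=\mathrm ix\sigma^2\,\mathrm E_t\exp(\mathrm ix\hat S)+o(1),$$

uniformly in $t$. Solving (E.4) yields $\mathrm E_1\exp(\mathrm ix\hat S)=\exp(\mathrm ix\sigma^2)\,\mathrm E_0\exp(\mathrm ix\hat S)+o(1)$.

Under $Q_{n,b}$, the $N_j$ are independent standard exponential variables, so $\hat S\leadsto\mathcal N(0,\sigma^2)$. Hence $\hat S\leadsto\mathcal N(\sigma^2,\sigma^2)$ under $P_{n,b}$. The events $\{\hat S>x\}$ give the lower bound in (E.2).

### E.3 The case $\alpha<1/2$

*Finite-rank approximation.* Fix $\alpha'\in(\alpha,1/2)$, and let $a_n(x,y)=nA_{\lceil nx\rceil\lceil ny\rceil}$ on $(0,1]^2$. The ratio $a_n/\{nu^2\bar r(nb)\}$ converges to $|x-y|^{-\alpha}$ off the diagonal, and it is dominated by $C|x-y|^{-\alpha'}$. Thus $nu^2\bar r(nb)$ converges to a positive constant, and $a_n$ converges in $L^2$ to a kernel $a$. This kernel is positive semidefinite because $A\ge-o(1)\mathbf I$. By (D.1), we also have

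$$nu^4\bar r(b)^2\le Cn^{2\alpha'-1}\to0 .\tag{E.5}$$

Fix an integer $K$. Let $\Omega$ be the positive semidefinite matrix of averages of $a$ over the squares of the $K\times K$ grid. Put $l(j)=\lceil Kj/n\rceil$ and $A^K_{jk}=\Omega_{l(j)l(k)}/n$. Then $\|A-A^K\|\to\epsilon_K$, where $\epsilon_K\to0$ as $K\to\infty$.

Let $P^K$ be the law of the variables

$$M_j^\circ+\vartheta_{l(j)}/(u\sqrt n),\qquad j=1,\dots,n,$$

where the $M_j^\circ$ are i.i.d. with c.d.f. $F$, and $\vartheta\sim\mathcal N(0,\Omega)$ is independent of them. We claim that

$$\limsup d_1(P_{n,b},P^K)\le C\epsilon_K.\tag{E.6}$$

First add the constant $A^K_{jj}/u^2$ to the $j$th diagonal block of $\operatorname{Cov}Z$, for every $j$. By (A.3), this costs $O(n^{-1/2})$. Then replace each off-diagonal block by the constant $A^K_{jk}/u^2$, which produces $P^K$. All these covariance matrices are at least $\lambda\mathbf I$. The marginal law of each $I_j$ is unchanged along the second interpolation. By (A.3), its cost is at most

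$$C\|A-A^K\|+C\sup_t\Big\{u^4\sum_{j<k}\|r(I_k-I_j)-R_{k-j}\|_q^2\Big\}^{1/2},$$

where we take $2<q<1/\alpha'$.

By Lemma B.1 and (D.1), $\|r(I_{j+1}-I_j)\|_q\le C\bar r(b)$. For fixed $k_0$, the terms with $k-j\le k_0$ are therefore negligible by (E.5). For $k-j>k_0$, regular variation gives the pointwise bound

$$|r(I_k-I_j)-R_{k-j}|\le\{C/k_0+o(1)\}\bar r\{(k-j)b\}.$$

Letting $k_0\to\infty$ proves (E.6).

*The finite-rank model.* We have $p'=-p\,\mathrm E(\psi\mid M=\cdot)$ and $p''=p\,\mathrm E(\chi\mid M=\cdot)$. Lemma A.1 then gives $\|(\sqrt p)''\|_{L^2(\mathbb R)}\le Cu^2$. For fixed $x$, Taylor's formula yields

$$\Big[\frac{p\{M-x/(u\sqrt n)\}}{p(M)}\Big]^{1/2}=1+\frac{x}{2\sqrt n}\,\frac{\mathrm E(\psi\mid M)}u+O(n^{-1})\quad\text{in }L^2 .$$

Moreover, $\mathrm E(\psi\mid M)/u-(1-N)\to0$ in $L^4$, by Lemma B.2. Le Cam's expansion of the logarithm (van der Vaart, 1998, proof of Theorem 7.2) now shows that, for fixed $\vartheta$, the likelihood ratio with respect to $Q_{n,b}$ is

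$$\Lambda_n(\vartheta)=\exp\Big\{\vartheta^\top T_n-\frac{|\vartheta|^2}{2K}+o_{\mathrm P}(1)\Big\},\qquad T_{n,l}=\frac1{\sqrt n}\sum_{l(j)=l}(1-N_j).$$

Here $T_n\leadsto T\sim\mathcal N(0,\mathbf I/K)$.

The limit has mean one, so $\Lambda_n(\vartheta)$ is uniformly integrable. On $\{|T_n|\le C\}$, its difference from the exponential without remainder thus tends to zero in $L^1$. That $L^1$ norm is also bounded uniformly in $\vartheta$. By dominated convergence and tightness of $T_n$,

$$\frac{\mathrm dP^K}{\mathrm dQ_{n,b}}\leadsto\int\exp\Big(\vartheta^\top T-\frac{|\vartheta|^2}{2K}\Big)\,\mathcal N(0,\Omega)(\mathrm d\vartheta).$$

The likelihood ratio of $\mathcal N(0,\mathbf I+A^K)$ with respect to $\mathcal N(0,\mathbf I)$ has the same limit, since the former is the law of $(\varepsilon_j+\vartheta_{l(j)}/\sqrt n)_j$. For any likelihood ratio $\Lambda$, we have $d_\tau=1-\mathrm E(\Lambda\wedge\tau)$. The two distances therefore have the same limit. Letting $K\to\infty$, and using (E.6) and the Gaussian bound of Section E.1, completes the proof. ∎

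## Appendix F. Proof of Proposition 3.6

Let $\beta=1/(1+\rho)\in(1/2,1)$. Write $\varphi_\kappa$ and $\Psi_\kappa$ for the density and joint survival function of a standard normal pair with correlation $\kappa$. Then

$$\varphi_\rho(u+x/u,u+y/u)=\varphi_\rho(u,u)\exp\{-\beta(x+y)\}\{1+o(1)\}\tag{F.1}$$

locally uniformly, and the last factor never exceeds one. Integration gives the classical estimate (see, e.g., Ledford and Tawn, 1996)

$$a_b:=h_*\Psi_\rho(u,u)\sim\frac{h_*\,(4\pi\log b)^{\beta-1}\,b^{-2\beta}}{\beta^2\sqrt{1-\rho^2}} .$$

Put $g(x)=x^\beta-\beta x^{\beta-1}$. For a standard exponential variable $N$, we have $\mathrm Eg(N)=0$ and $\mathrm Eg(N)^2=\beta^2\Gamma(2\beta-1)$. Hence $\sigma_{n,b}\sim\sqrt n\,a_b\,\mathrm Eg(N)^2$.

By monotonicity in $n$, it suffices to treat the case $\sigma_{n,b}\to\sigma<\infty$. Then $n\le b^{4\beta+o(1)}$. Fix $\eta>0$ with $\beta<1-\eta$.

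*Step 1: finite range and local estimates.* Let $\ell=\lceil(\log b)^2\rceil$, and set the correlations beyond lag $\ell$ to zero. This changes the covariance matrix by less than any negative power of $b$ in Frobenius norm. It therefore changes $P_{n,b}$ and $Q_{n,b}$ by $o(1)$. We work with the resulting $\ell$-dependent sequence, to which Lemma B.1 applies uniformly. Let $\mathcal G=\{m\le3u:\nu(m)\le b^\eta\}$. Then $\mathcal G\subset[u/2,3u]$ and $\mathrm P(M\notin\mathcal G)\le b^{-7}$.

For $m\in\mathcal G$ and any index set $T$,

$$\mathrm P\Big(Z_s>m\ \Big|\ \max_{s'\in T}Z_{s'}\le m\Big)\le2\bar\Phi(m).$$

Indeed, separate the at most $2\ell$ neighbors of $s$ from the rest of $T$. Induction on $|T|$ bounds the left side by $\bar\Phi(m)/\{1-4\ell\bar\Phi(m)\}$. Consequently, deleting $O(\ell)$ indices from a block multiplies $F(m)$ by $1+o(1)$, uniformly on $\mathcal G$.

We use this as follows. Suppose that an event prescribes the values of boundedly many *marked* coordinates in one block or in two adjacent blocks. Suppose also that it requires the other coordinates of each block, except possibly some near the ends, to stay below a level in $\mathcal G$. Drop the requirements within distance $2\ell$ of the marked indices and of the ends. What remains is independent of the marked coordinates, and independent between blocks. This gives the *marking bound*: the density of the event is at most $1+o(1)$ times the Gaussian density of the marked coordinates, times one factor $F$ for each block.

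The failure of a dropped requirement is bounded in the same way, by marking one more index. The marking bound is thus asymptotically exact whenever, given the marked values, each dropped requirement fails with probability $o(1/\ell)$.

Since $\mathrm P(Z_{s'}>m\mid Z_s=m)\le b^{-c}$ for $s'\ne s$, one mark gives

$$p(m)\sim b\varphi(m)F(m),\qquad\mathrm P(I\in\partial\mid M=m)\le C\ell/b,\tag{F.2}$$

uniformly on $\mathcal G$. Lemma C.1 therefore applies with $\omega=b^{-1+o(1)}$. By (C.2), replacing $D_j$ with $p_j(\cdot\mid W)/p-1$ changes $k_T$ by $O(b^{-3})$ in norm when $|T|\le3$. We make this replacement in Steps 2 and 3.

*Step 2: runs of length three.* In the middle block, let $M^-$, $M^\circ$ and $M^+$ be the maxima over the left edge, the interior and the right edge. The indicator $\mathbf 1(M\le m)$ equals $\mathbf 1(M^\circ\le m<M^-\wedge M^+)$ plus terms that each omit an edge. Such terms contribute nothing to $k_{\{j-1,j,j+1\}}$, because one of the centered factors $D_{j\pm1}$ is then independent of the rest. Put

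$$\Theta(m)=\frac{\mathrm d}{\mathrm dm}\mathrm P(M^\circ\le m<M^-\wedge M^+\mid W).$$

The Cauchy–Schwarz inequality gives $\|k_{\{j-1,j,j+1\}}\|_2^2\le C\omega^2\int_{\mathcal G}\mathrm E\Theta^2/p$.

The function $|\Theta|$ is bounded by the sum of three conditional densities, according to which of $M^-,M^\circ,M^+$ equals $m$. This sum is at most $b\varphi(m)+C\ell\le b^{\eta+o(1)}$. By the marking bound, its expectation is at most

$$C\ell^2F(m)\{b\varphi(m)\bar\Phi(m)^2+\varphi(m)\bar\Phi(m)\}\le b^{2\eta-2+o(1)}p(m).$$

Here, when $M^\circ$ is attained within distance $\ell$ of an edge, the exceedance in that edge is ignored. Thus the squared norm for a run of length three is at most $b^{3\eta-4+o(1)}$. The squared norms for all greater lengths sum to $O(\omega^4)$. Both quantities are $o(1/n)$.

*Step 3: runs of length two.* Let $M_1''$ and $M_2''$ be the maxima over the two edges at the common boundary of $B_1$ and $B_2$. Let $M_1'$ and $M_2'$ be the maxima over the rest of these blocks. Each $M_j'$ is independent of the other block, so

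$$p(x)p(y)k_{\{1,2\}}(x,y)=\partial_x\partial_y\operatorname{Cov}\{\mathbf 1(M_1'\le x<M_1''),\ \mathbf 1(M_2'\le y<M_2'')\}.$$

Differentiation in $x$ gives the density of $\{M_1'=x<M_1''\}$ minus that of $\{M_1'\le x=M_1''\}$. Each is at most $C\ell b^{\eta-1}p(x)$. The product of the expectations therefore contributes $O(\ell^2b^{2\eta-2})=o(a_b)$ to $k_{\{1,2\}}$.

The same bound holds for configurations in which $M_1'$ is attained among the last $2\ell$ indices of $B_1$. To see this, ignore the condition on $M_1''$ and use the independence of $M_1'$ from the second block. The case of $M_2'$ is symmetric.

Four terms remain, with signs $+,-,-,+$. By the marking bound, their moduli are at most $\{1+o(1)\}F(x)F(y)$ times

$$\sum b^2\varphi(x)\varphi(y)\Psi_\kappa,\qquad\sum b\varphi(x)|\partial_y\Psi_\kappa|,\qquad\sum b\varphi(y)|\partial_x\Psi_\kappa|,\qquad\sum\varphi_\kappa .\tag{F.3}$$

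The functions are evaluated at $(x,y)$. The sums run over the $\ell^2$ pairs $(s,s')$ from the two edges, with $\kappa=r(s'-s)$. Exactly $h_*$ pairs have $\kappa=\rho$, and the others have $\kappa\le\rho'$ for a fixed $\rho'\in(0,\rho)$.

For $x,y\ge0$, we have $\varphi_\kappa(x,y)\le C\{\varphi(x)\varphi(y)\}^{1/(1+\kappa_+)}$. Hence the four terms are bounded on $\mathcal G^2$ by $Cw(x)w(y)$, where $w=F\varphi^\beta(1+\nu)$. The pairs with $\kappa<\rho$ contribute only $o\{w(x)w(y)\}$. By (F.2) and Lemma B.1, at $x=u+z/u\in\mathcal G$,

$$w(x)^2/p(x)\le Cu\,a_b\exp\{-(2\beta-1)|z|\}.\tag{F.4}$$

For $z<0$, this uses $\varphi(x)\le\varphi(u)\exp|z|$ and $\nu(x)\ge\exp(|z|/2)$.

Now let $x,y=u+O(1/u)$ and $\kappa=\rho$. Given that $Z_s$ and $Z_{s'}$ both equal $u\{1+o(1)\}$, every other coordinate has conditional mean at most $\{2\rho/(1+\rho)+o(1)\}u$. It thus exceeds $x\wedge y$ with probability at most $b^{-c}$. Restrict the positions of $M_1'$ and $M_2'$, when marked, to lie more than $4\ell$ from the ends, and require that no other edge coordinate exceed its level. The resulting events are disjoint, and the marking bounds are asymptotically exact for them.

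The bounds (F.3) are therefore attained asymptotically. By (F.1), (F.2) and $b\varphi(x)\sim u\nu(x)$,

$$k_{\{1,2\}}(x,y)/a_b=g\{\nu(x)\}\,g\{\nu(y)\}+o(1).$$

Let $\tilde F$ be the c.d.f. of $\tilde p$, and put $\tilde N_j=-\log\tilde F(m_j)$. Under $\tilde p^{\otimes n}$, these variables are independent and standard exponential. On the same range of levels, $-\log\tilde F=\nu+o(1)$. Together with the tail bound (F.4), this gives

$$\|k_{\{1,2\}}-a_b\,g(\tilde N_1)g(\tilde N_2)\|_2=o(a_b).\tag{F.5}$$

*Step 4: the likelihood ratio.* Let $\Lambda_2$ be the sum of the $k_T$ over those $T$ whose maximal runs all have length two, including $T=\emptyset$. Let $t_i$ be the squared norm for a run of length $i$, which does not depend on its position, by stationarity. Then

$$\|\Lambda-\Lambda_2\|_2^2\le n\Big(\sum_{i\ge3}t_i\Big)\exp\Big(n\sum_{i\ge2}t_i\Big)\to0 .$$

If $\sigma=0$, the same argument gives $\|\Lambda-1\|_2\to0$. Assume that $\sigma>0$.

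Let $\tilde g$ be a bounded centered approximation of $g$ in $L^2$ of the exponential law. In $\Lambda_2$, replace $k_{\{j-1,j\}}$ by $v_j=a_b\tilde g(\tilde N_{j-1})\tilde g(\tilde N_j)$. There are at most $n^i/i!$ terms with $i$ runs, and $na_b^2$ is bounded. By orthogonality and (F.5), the replacement changes $\Lambda_2$ by at most $C\|g-\tilde g\|_2+o(1)$ in $L^2$.

Denote the new sum, restricted to the first $j$ blocks, by $\Lambda^{(j)}$. Then $\Lambda^{(j)}=\Lambda^{(j-1)}+v_j\Lambda^{(j-3)}$, with $\Lambda^{(j)}=1$ and $v_j=0$ for $j\le1$. Since $|v_j|\le Ca_b$, induction gives

$$\Lambda^{(j)}/\Lambda^{(j-1)}=1+v_j-v_j(v_{j-1}+v_{j-2})+O(a_b^3).$$

Therefore

$$\log\Lambda^{(n)}=\sum_jv_j-\frac12\sum_jv_j^2-\sum_jv_j(v_{j-1}+v_{j-2})+O(na_b^3).$$

The $v_j/a_b$, $j\ge2$, form a bounded, stationary, centered, uncorrelated and 1-dependent sequence. The central limit theorem and the law of large numbers give $\log\Lambda^{(n)}\leadsto\mathcal N(-\tilde\sigma^2/2,\tilde\sigma^2)$, where $\tilde\sigma=\sigma\|\tilde g\|_2^2/\|g\|_2^2$.

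Letting $\tilde g\to g$ shows that $\Lambda\leadsto\exp(\sigma\varepsilon_0-\sigma^2/2)$, with $\varepsilon_0$ standard normal. This is the law of the likelihood ratio of $\mathcal N(\sigma,1)$ with respect to $\mathcal N(0,1)$. Since $d_\tau=1-\mathrm E(\Lambda\wedge\tau)$ and $n\mathrm P(M\notin\mathcal G)\to0$, the proposition follows. ∎

## Appendix G. Proof of Proposition 3.7

We have

$$\operatorname{Cov}(K_j,K_k)=\sum_{s\in B_j,\,s'\in B_k}\int_0^{r(s'-s)}\varphi_\kappa(u,u)\,\mathrm d\kappa .$$

Assume Condition 3.3, and fix a small $\theta>0$. At lags of at least $b^\theta$, the correlations are positive and $u^2r\to0$. The integral then equals $r(s'-s)u^2b^{-2}\{1+o(1)\}$, uniformly.

Shorter lags occur only for adjacent blocks. They contribute $O[b^{2\theta}\exp\{-u^2/(2-\lambda)\}]$ to the covariance and $O(u^2b^{2\theta-2})$ to $A_{j,j+1}$. For small $\theta$, both are $o(1/b)$ and hence negligible. Thus $\operatorname{Cov}(K_j,K_k)\sim A_{jk}$ uniformly, and the sum in (1.2) is asymptotic to $\|A\|^2/2$.

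The Hellinger affinity between $\mathcal N(0,\mathbf I+A)$ and $\mathcal N(0,\mathbf I)$ is $\prod_i\{4(1+x_i)/(2+x_i)^2\}^{1/4}$, where the $x_i$ are the eigenvalues of $A$. It tends to one if and only if $\|A\|\to0$, and it tends to zero if $\|A\|\to\infty$. Proposition 3.4 gives the conclusion.

Under Condition 3.5, the $h_*$ pairs with correlation $\rho$ dominate, so $\operatorname{Cov}(K_1,K_2)\sim a_b$. The sum $\sum_{k\ge3}\operatorname{Cov}(K_1,K_k)^2$ is exponentially small in $b$. The sum in (1.2) is therefore asymptotic to $(n-1)a_b^2\asymp\sigma_{n,b}^2$, and Proposition 3.6 applies. ∎

## References

S. Bai and M.-C. Duker. On extremes for Gaussian subordination. arXiv:2510.10578, 2025.

L. R. Belzile and A. C. Davison. How long should a block be? arXiv:2605.12760, 2026.

H. C. P. Berbee. *Random walks with stationary increments and renewal theory*. Mathematisch Centrum, Amsterdam, 1979.

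S. M. Berman. Limit theorems for the maximum term in stationary sequences. *The Annals of Mathematical Statistics*, 35:502–516, 1964.

N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular variation*. Cambridge University Press, 1987.

A. Bücher and J. Segers. Maximum likelihood estimation for the Fréchet distribution based on block maxima extracted from a time series. *Bernoulli*, 24:1427–1462, 2018.

A. Bücher and L. Zanger. On the disjoint and sliding block maxima method for piecewise stationary time series. *The Annals of Statistics*, 51:573–598, 2023.

D. L. Carl, S. A. Padoan, and S. Rizzelli. Asymptotic theory for the likelihood-based block maxima method in time series. arXiv:2506.17448, 2025.

P. Cheridito. Mixed fractional Brownian motion. *Bernoulli*, 7:913–934, 2001.

V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162:47–70, 2015.

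P. de Jong. A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, 75:261–277, 1987.

P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and finite sets*, pages 609–627. North-Holland, 1975.

X. Fang and Y. Koike. High-dimensional central limit theorems by Stein's method. *The Annals of Applied Probability*, 31:1660–1686, 2021.

E. J. Gumbel. *Statistics of extremes*. Columbia University Press, 1958.

L. Holst and S. Janson. Poisson approximation using the Stein–Chen method and coupling: number of exceedances of Gaussian random variables. *The Annals of Probability*, 18:713–723, 1990.

M. Isaev, I. Rodionov, R.-R. Zhang, and M. Zhukovskii. Extremal independence in discrete random systems. arXiv:2105.04917, 2021.

I. Kojadinovic and P. Naveau. Detecting distributional changes in samples of independent block maxima using probability weighted moments. *Extremes*, 20:417–450, 2017. arXiv:1507.06121.

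R. Kulik and P. Soulier. The tail empirical process for long memory stochastic volatility sequences. *Stochastic Processes and their Applications*, 121:109–134, 2011.

M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and related properties of random sequences and processes*. Springer, 1983.

A. W. Ledford and J. A. Tawn. Statistics for near independence in multivariate extreme values. *Biometrika*, 83:169–187, 1996.

S. Muirhead. A sprinkled decoupling inequality for Gaussian processes and applications. arXiv:2302.06309, 2023.

V. I. Piterbarg. *Asymptotic methods in the theory of Gaussian processes and fields*. American Mathematical Society, 1996.

I. Scheffel, M. Oesting, and G. Stupfler. Central limit theory for Peaks-over-Threshold partial sums of long memory linear time series. arXiv:2506.20789, 2025.

A. W. van der Vaart. *Asymptotic statistics*. Cambridge University Press, 1998.
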